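# Optimal Estimation of the Density Information Matrix using Extrapolated Nearest Neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact minimax rate is determined for estimating the Density Information Matrix (DIM), the non-parametric Fisher information whose eigenvectors define high information projections. The densities considered may vanish, be unbounded and have long tails. If $\sqrt f$ has Sobolev smoothness $s>1$ on $\mathbb R^p$, the score has $2s$ moments, and $\int f^{1-\theta}$ is bounded, then the rate is
$$(n\log n)^{-\beta}+n^{-1/2},\qquad \beta=\frac{2(s-1)}{p+2s/\theta}.$$
The condition on the score is automatic when $s\le 2$. The rate is attained, for every $p$ and $s$, by a nearest neighbour estimator whose signed weights imitate the nearest neighbour in a sample of size $n\log n$. The estimator is asymptotically normal and efficient when $\beta\ge 1/2$, including equality, while for $\beta<1/2$ no estimator is uniformly root-$n$ consistent. We also derive the consequences for estimating the projection itself.

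## 1 Introduction

Projection pursuit looks for views of multivariate data which are far from Gaussian, and Fisher information is one of its classical criteria (Huber, 1985). Hui and Lindsay (2010) and Lindsay and Yao (2012) replaced the search over projections by an eigenvalue problem for $I(f)\Sigma$. Here $\Sigma$ is the covariance matrix and $I(f)=\int\nabla f\nabla f'/f$ is the DIM of the density $f$. Because $I(f)$ is hard to estimate, they worked with a surrogate density proportional to $f^2$. Hofmeyr (2026) recently proposed a direct estimator built from pairs of nearest neighbours, with a consistency theorem for $p>4$ but no rate or limit distribution.

This leaves open how accurately any method can estimate the DIM, and whether nearest neighbours can reach that accuracy. We answer both questions.

Our estimator is defined as follows. Split $3n$ observations into folds $\mathcal X_1,\mathcal X_2,\mathcal X_3$ of size $n$. Let $D_{a,k}(y)$ be the distance from $y\in\mathbb R^p$ to its $k$-th nearest neighbour in $\mathcal X_a$, and let $D^*_{a,k}(y)$ be this distance clipped to $[n^{-3},1]$. For weights $w_k$ and a kernel $\kappa_h$ specified in Section 3, put
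$$U_a=-p\sum_{k=1}^m w_k\log D^*_{a,k},\qquad u_a=\kappa_h*U_a .$$
Writing $a,b$ for the two folds other than $c$, and $\operatorname{sym}A=(A+A')/2$, define
$$\hat I=\frac1{3n}\sum_{c=1}^3\sum_{X\in\mathcal X_c}\hat\Psi_c(X),\qquad \hat\Psi_c=-\nabla^2u_a-\nabla^2u_b-\operatorname{sym}(\nabla u_a\nabla u_b').\tag{1}$$

The motivation comes from Hofmeyr's matrix. If $x^{(k)}$ is the $k$-th neighbour of $x$, at distance $D_k$, then $-p\log D_k$ has gradient $p(x^{(k)}-x)/D_k^2$. The cross term in his local covariance is the product of these gradients for $k$ and $k+1$. It therefore multiplies two very noisy but nearly unbiased estimates of the score. We keep this product and make three changes. The Hessian terms make the bias of $\hat I$ equal to minus the *square* of the bias of the score. The convolution controls the variance where the data are dense. Finally, signed weights on about $\log n$ neighbours extrapolate to neighbourhoods of probability about $1/(n\log n)$, which usually contain no observation at all.

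The last change matters because a cluster of probability $\epsilon$ and width $\delta$ carries information of order $\epsilon/\delta^2$. The difficulty of the problem is set by small, sharp clusters, and we show that $\epsilon\asymp1/(n\log n)$ is the limit of resolution.

The closest earlier rates are those of Birgé and Massart (1995) and Laurent (1997) for smooth integral functionals of a density and its derivatives. These apply to Fisher information when $f$ is bounded away from zero on the region of integration, which cannot hold on the whole support of a density with finite information on $\mathbb R^p$. Upper bounds for univariate plug-in estimators are given by Bhattacharya (1967) and Cao et al. (2020). Minimax rates for the score itself are studied by Wibisono, Wu and Yang (2024) and Lewis et al. (2025). For entropy, Han et al. (2020) found the exact rate for smoothness at most two, and Jiao, Gao and Han (2018) showed that the estimator of Kozachenko and Leonenko (1987) is optimal up to logarithms in that range.

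Several of our tools are borrowed. Weights which cancel the bias of neighbour distances, and local smoothness scales, are used by Berrett, Samworth and Yuan (2019) and Berrett and Samworth (2023). Gaining a factor $\log n$ by polynomial approximation, with lower bounds by moment matching, is familiar from discrete problems (Jiao et al., 2015; Wu and Yang, 2016, 2019). Formula (1) combines score matching (Hyvärinen, 2005) with double cross-fitting (Newey and Robins, 2018).

Section 2 collects the population facts we need. Section 3 analyses $\hat I$, and Section 4 proves the matching lower bound. Section 5 treats tuning and projections, and Section 6 concludes. Two lemmas are proved at the end.

## 2 The Density Information Matrix

Write $g=\sqrt f$, and let $H^s$ be the $L^2$ Sobolev space of order $s$ on $\mathbb R^p$. The information is finite exactly when $g\in H^1$. In that case $\nabla f=f\rho$ is integrable, where $\rho=2\nabla g/g$ is the score on $\{f>0\}$, and
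$$I(f)=\int f\rho\rho'=4\int\nabla g\nabla g'.$$
We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_f$ for the norm of $L^2(f)$.

The functions $u_a$ have bounded derivatives, so integration by parts gives $-\int f\nabla^2u_a=\operatorname{sym}\int f\rho\nabla u_a'$. Hence
$$\int f\hat\Psi_c=I(f)-\operatorname{sym}\int f(\nabla u_a-\rho)(\nabla u_b-\rho)'.\tag{2}$$
Since $u_a$ and $u_b$ are independent and identically distributed, $E\hat I\preceq I(f)$ for every density with finite information.

Now suppose that $g\in H^2$, and define
$$\Psi=-4\nabla^2g/g=-2\nabla^2\log f-\rho\rho'.$$
Then $E\Psi(X)=I(f)$. Let $\phi$ be a smooth compactly supported function minus its mean. Along the path $f(1+t\phi)$, the derivative of the DIM at $t=0$ is $4\operatorname{sym}\int\nabla g\nabla(g\phi)'=E[\phi(X)\Psi(X)]$. Such $\phi$ are dense among the centred elements of $L^2(f)$, so $\Psi-I(f)$ is the efficient influence function. An estimator which is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23).

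## 3 $\hat I$ as an Estimator of the DIM

Fix an integer $J\ge 1$ and constants $\gamma,\mu>0$, and set
$$h=n^{-\gamma},\qquad m=\lceil\mu\log n\rceil,\qquad N=nm.$$
Let $\kappa$ be a smooth function supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,J$. Put $\kappa_h=h^{-p}\kappa(\cdot/h)$. We write $B_r(x)$ for a ball, $v_0$ for the volume of the unit ball, and $\operatorname{av}_A$ for the average over $A$. Throughout, $n$ is sufficiently large, and constants $C$ depend only on $p$, the parameters of the class and the tuning constants.

The probability content of a $k$-th neighbour ball has density $b_k(t)=n\binom{n-1}{k-1}t^{k-1}(1-t)^{n-k}$ on $[0,1]$. The weights are given by the next lemma, whose proof constructs them explicitly.

**Lemma 1.** *There are weights, depending only on $n,m,p,J$, with $\sum_{k\le m}|w_k|\le Ce^{2m}$, such that $K=\sum_{k\le m}w_kb_k$, extended by zero for $t>1$, is $C^1$ on $[0,\infty)$ and satisfies*
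$$\int K=1,\qquad\int K(t)t^{j/p}dt=0\quad(1\le j\le J),\qquad |K(t)|+|tK'(t)|\le\frac{CN}{(1+Nt)^{J+3}}.$$

Our main result is the following.

**Theorem 1.** *Let $p\ge1$, $s>1$ and $0<\theta\le1$. Let $\mathcal F=\mathcal F(s,\theta,L)$ be the set of densities on $\mathbb R^p$ satisfying*

- **C1:** $\|\sqrt f\|_{H^s}\le L$;
- **C2:** $\int f|\rho|^{2s}\le L$;
- **C3:** $\int_{f>0}f^{1-\theta}\le L$.

*Put $d=p+2s/\theta$ and $\beta=2(s-1)/d$. Suppose that $J\ge s$ and*
$$(2s-2)\gamma>\beta+4\mu,\qquad(4+p\theta)\gamma<1+\theta-\min(2\beta,1)-16\mu.\tag{3}$$
*Such $\gamma,\mu$ always exist, and*
$$\sup_{f\in\mathcal F}\big(E|\hat I-I(f)|^2\big)^{1/2}\le C\big\{(n\log n)^{-\beta}+n^{-1/2}\big\}.$$
*If $\beta\ge1/2$, then also*
$$\sup_{f\in\mathcal F}\ n\,E\Big|\hat I-\frac1{3n}\sum_{i=1}^{3n}\Psi(X_i)\Big|^2\to0,$$
*so that $\hat I$ is asymptotically normal and efficient.*

**The assumptions.** With $s=1$, Condition C1 says only that the information is bounded, so $s-1$ measures the regularity beyond what is needed to define the DIM. For $s\le2$, C2 follows from C1 with another constant, by Lemma 2 below. If $f$ vanishes at a smooth boundary like the $\alpha$-th power of the distance, then for every $s$ both conditions amount to $\alpha>2s-1$.

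For $\theta=1$, C3 bounds the volume of the support. By Hölder's inequality it holds for $\theta<\alpha/(\alpha+p)$ whenever $E|X|^\alpha<\infty$. It places no limit on the distance between clusters. Every finite Gaussian mixture satisfies C1–C3 for all $s$ and all $\theta<1$, so its DIM is estimated efficiently in any dimension.

To see that (3) can be met, take $\gamma=1/d$ and $\mu=0$. The first inequality becomes an equality, and the second becomes $(4-2s)/d<1-\min(2\beta,1)$. If $\beta<1/2$ this says $2s<d$, which is true. If $\beta\ge1/2$ it says $s>2$, which follows from $4s-4\ge d>2s$. A slightly larger $\gamma$ and a small $\mu$ therefore work. Note also that (3) implies $1/d<\gamma<1/2$ and $\mu<1/8$.

Conditions C1 and C2 are used only through a local scale $1/M(x)$ on which $f$ is regular.

**Lemma 2.** *Under C1 and C2 there is a function $M\ge1$ with $\int fM^{2s}\le C$ and the following property. For almost every $x$ with $f(x)>0$, let $T$ be the square of the Taylor polynomial of $g$ at $x$ of degree $\lceil s\rceil-1$, and write $M=M(x)$. Then*

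1. *on $B_{2/M}(x)$ we have $f(x)/2\le T\le2f(x)$, and $|\nabla^jT|\le f(x)M^j$ for $j\ge1$;*
2. *for $r\le2/M$,* $\operatorname{av}_{B_r(x)}\big(|f-T|+r|\nabla f-\nabla T|\big)\le2^{-p-s-2}f(x)(Mr)^s$;
3. *for every $r>0$, the proportion of $B_r(x)$ on which $f<f(x)/4$ is at most $(Mr)^{2s}$.*

*If $s\le2$, then C1 alone implies $\int f|\rho|^{2s}\le C$.*

We now prove Theorem 1 in three steps.

### 3.1 The Bias of the Score for Fixed $x$

We work with one fold and drop its index. Put $\tau=n^{-3}$, $F_y(r)=\int_{B_r(y)}f$ and $G(t)=\int_0^tK$. Since $-\log D_k^*=\int_\tau^1\mathbf 1\{D_k\le r\}\,dr/r$,
$$\bar U(y):=EU(y)=p\int_\tau^1G(F_y(r))\frac{dr}r.\tag{4}$$
By Lemma 1, $G$ is bounded, so $|\bar U|\le C\log n$. Write $\bar u=\kappa_h*\bar U$, and define
$$\rho_h(x)=\rho(x)\mathbf 1\{Mh\le1\},\qquad H_h(x)=(\nabla^2\log T)(x)\mathbf 1\{Mh\le1\},\qquad z=M\,(Nf(x))^{-1/p}.$$
We claim that
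$$|\nabla\bar u-\rho|+|\nabla\bar u-\rho_h|+h|\nabla^2\bar u-H_h|\le C\mathcal E\quad\text{at }x,\tag{5}$$
where
$$\mathcal E=M\big\{\min(1,z)^{s-1}+m/n+(Mh)^{s-1}\log n\big\}.$$

If $Mh>1$, this follows from $|\rho|\le M$ and $|\nabla^j\bar u|\le Ch^{-j}\log n$. Suppose then that $Mh\le1$. For $y\in B_h(x)$ and $r\le1/M$, put $F^T_y(r)=\int_{B_r(y)}T$. Gradients below are with respect to $y$.

*The polynomial term.* Substituting $t=F_y^T(r)$ gives
$$p\int_0^{1/M}K(F^T_y(r))\nabla F^T_y(r)\frac{dr}r=\int_0^{F^T_y(1/M)}K(t)A(t)\,dt,\qquad A=\frac{\operatorname{av}_{B_r(y)}\nabla T}{\operatorname{av}_{\partial B_r(y)}T}.\tag{6}$$
Consider the variable
$$\zeta=M\Big(\frac t{v_0f(x)}\Big)^{1/p}=Mr\Big(\frac{\operatorname{av}_{B_r(y)}T}{f(x)}\Big)^{1/p}.$$
By Lemma 2(1), both $\zeta$ and $A/M$ are smooth functions of $Mr\in[0,1]$ with bounded derivatives of each order, and $d\zeta/d(Mr)\ge1/4$. Thus $A/M$ has bounded derivatives as a function of $\zeta\in[0,\zeta_1]$, where $1/2\le\zeta_1\le2$.

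Expand $A$ in $\zeta$ to degree $\lceil s\rceil-2$. The constant term is $\nabla\log T(y)$ and the remainder is at most $CM\zeta^{s-1}$. This remainder bound persists for all $\zeta$ if $A$ is extended by zero. By Lemma 1, the non-constant terms integrate to zero against $K$, and $\int|K|\zeta^{s-1}dt\le Cz^{s-1}$. We also have $|A|\le CM$. Hence (6) is within $CM\min(1,z)^{s-1}$ of $\nabla\log T(y)$.

*Radii $h\le r\le1/M$.* Here $B_r(y)\subset B_{2r}(x)$, so Lemma 2 gives
$$|F_y(r)-F_y^T(r)|\le\tfrac12F^T_y(r)(Mr)^s,\qquad|\nabla F_y(r)-\nabla F^T_y(r)|\le Cf(x)r^pM(Mr)^{s-1}.$$
With $\lambda=Nf(x)r^p$, the bounds on $K$ and $K'$ give
$$|K(F_y)\nabla F_y-K(F^T_y)\nabla F^T_y|\le CM(Mr)^{s-1}\lambda(1+\lambda)^{-J-3}.$$
Since $Mr=z\lambda^{1/p}\le1$, the integral against $dr/r$ is at most $CM\min(1,z)^{s-1}$. We have also shown that $F_y(1/M)\ge v_0f(x)M^{-p}/4$, and in particular $f(x)\le CM^p$.

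*Radii $r\ge1/M$.* The inclusion $B_r(y+v)\subset B_{r+|v|}(y)$ gives $|\nabla F_y(r)|\le\partial_rF_y(r)$ for almost every $r$. Therefore
$$\int_{1/M}^1|K(F_y)\nabla F_y|\frac{dr}r\le M\int_{F_y(1/M)}^\infty|K|\le CM(1+z^{-p})^{-J-2}\le CM\min(1,z)^{s-1}.$$

*Radii $r\le\tau$.* These contribute to (6) at most $CMNf(x)\tau^p\le CMN(\tau/h)^p\le CMm/n$.

*Radii $\tau\le r\le h$.* For these we do not differentiate. Put
$$R(y)=p\int_\tau^h\{G(F_y(r))-G(F^T_y(r))\}\frac{dr}r.$$
Both $G$ and $tK(t)$ are bounded, so $|G(t_1)-G(t_2)|\le C|t_1-t_2|/t_2$. Fubini's theorem and Lemma 2(2) now give
$$\operatorname{av}_{B_h(x)}|R|\le C\log n\ \frac{\operatorname{av}_{B_{2h}(x)}|f-T|}{f(x)}\le C(Mh)^s\log n.$$

The first four estimates show that $|\nabla(\bar U-R-\log T)|\le C\mathcal E$ on $B_h(x)$. The last shows that $|\nabla^j\kappa_h*R|(x)\le Ch^{1-j}\mathcal E$. Finally, the vanishing moments of $\kappa$ give $|\kappa_h*\nabla^j\log T-\nabla^j\log T|(x)\le CM^j(Mh)^s$. Taking $j=1,2$ proves (5), since $\nabla\log T(x)=\rho(x)$.

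To integrate (5), observe that $p\beta\le2(s-1)$ and $(2+p\beta)/(2s)+\beta/\theta=1$. By Hölder's inequality,
$$\int fM^2\min(1,z)^{2s-2}\le N^{-\beta}\int f\,M^{2+p\beta}f^{-\beta}\le N^{-\beta}\Big(\int fM^{2s}\Big)^{\frac{2+p\beta}{2s}}\Big(\int_{f>0}f^{1-\theta}\Big)^{\frac\beta\theta}.$$
Since $\beta<1$, we conclude that
$$\|\mathcal E\|_f^2\le C(N^{-\beta}+h^{2s-2}\log^2n).\tag{7}$$
The size of the weights has not entered this bound.

### 3.2 The Fluctuations of the Score

Put $\Lambda=(\log n)\sum_k|w_k|$ and $\omega=(nh^p)^{-\theta}$. Then $|U|+|\bar U|\le C\Lambda$, and $\log n\le\Lambda\le Cn^{2\mu}\log n$. Because $h\le n^{-1/d}$,
$$h^{2s}\le\omega,\qquad N^{-\beta}\le h^{-2}\omega.\tag{8}$$
For a function $\phi$ write $\phi^h(y)=\operatorname{av}_{B_h(y)}\phi$, and let $\Omega=\{f^h\le8f\}$. For $j=1,2$ we split
$$\nabla^j(u-\bar u)=\xi_j+\eta_j,\qquad\xi_j=\nabla^j\kappa_h*\{(U-\bar U)\mathbf 1_\Omega\},\qquad\eta_j=\nabla^j\kappa_h*\{(U-\bar U)\mathbf 1_{\Omega^c}\}.$$

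If $y\notin\Omega$, the points $x$ with $f(x)\le4f(y)$ account for at most half of $f^h(y)$. Hence, by Lemma 2(3),
$$\int_{\Omega^c}f^h\le2\int f(x)\operatorname{av}_{B_h(x)}\mathbf 1\{f<f(x)/4\}\,dx\le Ch^{2s}.$$
Since $|\eta_j|^2\le C\Lambda^2h^{-2j}(\mathbf 1_{\Omega^c})^h$, it follows that, for every sample,
$$\|\eta_j\|_f^2\le C\Lambda^2h^{2s-2j}.\tag{9}$$

To treat $\xi_j$, let $V_i$ be the set of $y$ having $X_i$ among their $m$ nearest neighbours. Then $\sum_i\mathbf 1_{V_i}=m$ almost everywhere. Deleting $X_i$ changes $U$ only on $V_i$, and by at most $C\Lambda$. For integrable $\psi$, the Efron–Stein inequality gives
$$\operatorname{Var}\int_\Omega\psi U\le C\Lambda^2E\sum_i\Big(\int_{V_i\cap\Omega}|\psi|\Big)^2.\tag{10}$$

Let $\pi_*=\max_i\int_{V_i}f$. The cone argument of Stone (1977) shows that
$$E\pi_*\le C\log n/n.\tag{11}$$
Indeed, cover $\mathbb R^p$ by a fixed number of cones with apex $X_i$ and angular diameter less than $60^\circ$. Any other observation which lies in the same cone as $y$, and is nearer to $X_i$ than $y$ is, is nearer to $y$ than $X_i$ is. So $V_i$ can have probability greater than $t$ within a cone only if the initial part of that cone of probability $t$ holds fewer than $m$ other observations. As $m\le\log n$, Chernoff's inequality and a union bound, with $t$ a large multiple of $\log n/n$, give (11).

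We apply (10) twice. First take a fixed $\phi\in L^2(f)$. Each coordinate of $\int f\phi\,\xi_1$ equals $\int_\Omega\psi(U-\bar U)$ for some $\psi$ with
$$|\psi|\le Ch^{-1}(f|\phi|)^h\le Ch^{-1}\{f^h\,(f\phi^2)^h\}^{1/2}.$$
By Cauchy–Schwarz and the definition of $\Omega$, the sum in (10) is at most $Ch^{-2}\pi_*m\|\phi\|_f^2$. Therefore
$$E\Big|\int f\phi\,\xi_1\Big|^2\le C\Lambda^4n^{-1}h^{-2}\|\phi\|_f^2.\tag{12}$$

Next apply (10) to the coordinates of $\xi_j(x)$ and integrate against $f(x)$. For $y,y'\in\Omega$, the probability of $B_h(y)\cap B_h(y')$ is at most $Ch^p\min\{f(y),f(y')\}$. Thus
$$E\|\xi_j\|_f^2\le C\Lambda^2h^{-2j-p}E\sum_i\iint_{V_i\times V_i}\min\{f(y),f(y')\}\mathbf 1\{|y-y'|\le2h\}\,dy'dy.$$
By symmetry we may restrict to $f(y')\ge f(y)$, at the cost of a factor two. The inner integral is then at most $\min\{Ch^pf(y),\pi_*\}$, and so at most $C\{h^pf(y)\}^{1-\theta}\pi_*^\theta\mathbf 1\{f(y)>0\}$. Condition C3, (11) and Jensen's inequality give
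$$E\|\xi_j\|_f^2\le C\Lambda^4h^{-2j}\omega.\tag{13}$$

Combining (5), (7), (8), (9) and (13),
$$E\|\nabla u-\rho\|_f^2+E\|\nabla u-\rho_h\|_f^2+h^2E\|\nabla^2u-H_h\|_f^2\le C\Lambda^4h^{-2}\omega.\tag{14}$$

### 3.3 Averaging Over the Folds

Let $\Delta_c=\int f(\nabla u_a-\rho)(\nabla u_b-\rho)'$ be the remainder in (2). Restoring the fold index, write $\nabla u_a-\rho=e_a+\xi_{1,a}$, where $e_a=\nabla\bar u-\rho+\eta_{1,a}$. Then
$$\Delta_c=\int fe_ae_b'+\int f\xi_{1,a}e_b'+\int f(\nabla u_a-\rho)\xi_{1,b}'.$$
By (7) and (9), $\|e_a\|_f^2\le C(N^{-\beta}+\Lambda^2h^{2s-2})$ for every sample, and this bounds the first term. For the second we condition on $\mathcal X_b$, and for the third on $\mathcal X_a$, and apply (12). With (8) and (14) this yields
$$E|\Delta_c|^2\le C\big(N^{-2\beta}+\Lambda^4h^{4s-4}+\Lambda^8n^{-1}h^{-4}\omega\big).\tag{15}$$

Now put $\Psi_h=-2H_h-\rho_h\rho_h'$. Since $|\nabla u_a|$ and $|\rho_h|$ are at most $C\Lambda/h$, (14) gives
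$$E\|\hat\Psi_c-\Psi_h\|_f^2\le C\Lambda^6h^{-4}\omega.\tag{16}$$
Moreover,
$$\|\Psi_h\|_f^2\le C\int fM^4\mathbf 1\{Mh\le1\}\le C(1+h^{2s-4})\le C(1+h^{-4}\omega).$$
Given the other two folds, the average of $\hat\Psi_c$ over $\mathcal X_c$ has mean $I(f)-\operatorname{sym}\Delta_c$ and total variance at most $\|\hat\Psi_c\|_f^2/n$. Consequently
$$E|\hat I-I(f)|^2\le C\big(N^{-2\beta}+n^{-1}+\Lambda^4h^{4s-4}+\Lambda^8n^{-1}h^{-4}\omega\big).$$
By (3), the last two terms are $O(n^{-\min(2\beta,1)-\varepsilon})$ for some $\varepsilon>0$. This proves the rate.

If $\beta\ge1/2$, then $nN^{-2\beta}\le1/m\to0$, so (15) is $o(1/n)$. Also (16) tends to zero. In this case $s>2$, so $\Psi_h=\Psi\mathbf 1\{Mh\le1\}$ and $\|\Psi_h-\Psi\|_f^2\le Ch^{2s-4}\to0$. The conditionally centred average of $\hat\Psi_c-\Psi$ over $\mathcal X_c$ therefore has mean square $o(1/n)$. All these bounds are uniform over $\mathcal F$, and Theorem 1 is proved. $\square$

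## 4 A Matching Lower Bound

**Theorem 2.** *For every $p\ge1$, $s>1$ and $0<\theta\le1$ there are $L_0,c_0>0$ such that, for $L\ge L_0$ and all large $n$,*
$$\inf_{\tilde I}\sup_{f\in\mathcal F(s,\theta,L)}\big(E|\tilde I-I(f)|^2\big)^{1/2}\ge c_0\big\{(n\log n)^{-\beta}+n^{-1/2}\big\},$$
*where the infimum is over all estimators based on $n$ observations.*

*Proof.* Let $\phi_0$ be the density proportional to $\exp\{-1/(1-|x|^2)\}$ on the unit ball. Dilating it by $1+n^{-1/2}$ changes its DIM by order $n^{-1/2}$ and moves it by $O(n^{-1/2})$ in Hellinger distance. Le Cam's two point method gives the term $n^{-1/2}$. For the other term we plant many small clusters of random shape.

*Two priors.* Let $\ell=\lceil\log n\rceil$, and define a polynomial and a signed measure on its zeros by
$$\Theta(t)=t(t-2)(t-3)\prod_{i=1}^\ell\Big(1-\frac t{i^2}\Big),\qquad\sigma(\{t\})=\frac1{\Theta'(t)}.$$
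Being a multiple of a divided difference, $\sigma$ annihilates polynomials of degree at most $\ell$. For $1\le j\le\ell$,
$$\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(\ell-j)!\,(\ell+j)!}{2(\ell!)^2}\ge\frac12,$$
so $|\sigma(\{j^2\})|\le Cj^{-4}$. The mass at zero is $1/6$. The masses at 2 and 3 are bounded, because the infinite product does not vanish there. Hence $\int(1+t)\,d|\sigma|\le C$.

Normalising the positive and negative parts of $\sigma$ therefore gives probability measures $\nu_\pm$ on $[0,\ell^2]$ with bounded means and the same first $\ell$ moments. By partial fractions, for $2/3\le y\le2$,
$$\int\frac{d\sigma(t)}{t+y}=-\frac1{\Theta(-y)}=\frac1{y(y+2)(y+3)\prod_{i\le\ell}(1+y/i^2)}\ge\frac1C.\tag{17}$$

*One cluster.* Fix a unit vector $\mathbf v$ and put $\chi(x)=1+\mathbf v'x/2$, so that $\phi_0\chi$ is a density. Let $\phi_t=\phi_0(1+t\chi)$ and $\mathcal I(t)=\int\nabla\phi_t\nabla\phi_t'/\phi_t$. Then $|\mathcal I(t)|\le C(1+t)$. Up to terms affine in $t$, $\mathcal I(t)$ equals $\frac14\mathbf{vv}'\int\phi_0t^2/(1+t\chi)$, and hence also
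$$\frac{\mathbf{vv}'}4\int\frac{\phi_0\chi^{-3}}{t+1/\chi}.$$
By (17), the bounded matrices $A_\pm=\int\mathcal I\,d\nu_\pm$ satisfy $A_+-A_-=a_n\mathbf{vv}'$ with $a_n\ge1/C$.

*Many clusters.* Set
$$\epsilon=\frac{e^{-4}}{4n\ell},\qquad\delta=\epsilon^{1/d},\qquad Q=\lceil\delta^{2s}/\epsilon\rceil,$$
so that $\delta^{-p}\le Q\le n^2$. Let $f_0$ be a fixed compactly supported density for which the quantities in C1–C3 are finite. Choose $Q$ disjoint balls $B_\delta(x_j)$ away from its support. Draw $t_1,\dots,t_Q$ independently, either all from $\nu_+$ or all from $\nu_-$, and put
$$\tilde f=f_0+\epsilon\delta^{-p}\sum_{j=1}^Q\phi_{t_j}\Big(\frac{\cdot-x_j}\delta\Big),\qquad f=\tilde f\Big/\int\tilde f.$$

Since $t_j\le\ell^2$ and $Q$ grows as a power of $n$, Chebyshev's inequality gives $\sum_j(1+t_j)\le CQ$ with probability tending to one. On this event $1\le\int\tilde f\le1+C\delta^{2s}$, and we can check C1–C3.

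For each integer $k$, the squared $H^k$ norm of $\sqrt{\phi_t}$ is at most $C_k(1+t)$. By disjointness, that of $\tilde f^{1/2}-f_0^{1/2}$ is at most $C_k\delta^{2s-2k}$. Interpolating between $k=0$ and $k=\lceil s\rceil$ gives C1. The clusters contribute at most $CQ\epsilon\delta^{-2s}\le C$ to C2, and at most $CQ\epsilon^{1-\theta}\delta^{p\theta}\le C$ to C3. Thus $f\in\mathcal F(s,\theta,L_0)$ for a constant $L_0$.

The clusters contribute $\epsilon\delta^{-2}\sum_j\mathcal I(t_j)$ to the information of $\tilde f$. Another application of Chebyshev's inequality gives, under the respective priors,
$$I(f)=I(f_0)+\delta^{2s-2}\{A_\pm+o_P(1)\},\qquad\delta^{2s-2}=\epsilon^\beta.\tag{18}$$

*The priors cannot be distinguished.* Suppose we observe a Poisson process of intensity $2n\tilde f$. With probability tending to one, it supplies $n$ independent observations from $f$. The process can be generated from independent Poisson counts with means $\lambda_j=2n\epsilon t_j\le\lambda_*:=e^{-4}\ell/2$, using randomness which does not depend on the $t_j$.

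Expand the Poisson probabilities $e^{-\lambda}\lambda^k/k!$ in powers of $\lambda$ and use the matching moments. The two laws of one count are at total variation distance at most
$$\sum_{i>\ell}\frac{(2\lambda_*)^i}{i!}\le\sum_{i>\ell}e^{-3i}\le n^{-3}.$$
The two laws of the whole process are therefore within $Qn^{-3}\to0$.

An estimator whose root mean squared error on $\mathcal F$ was at most a sufficiently small multiple of $\epsilon^\beta$ would, by (18), give a test between these laws with total error at most $1/2+o(1)$. This is impossible, and the theorem follows. $\square$

## 5 Practicalities

### 5.1 Tuning and Standard Errors

The estimator does not involve $L$, and the inequalities (3) are strict, so one tuning serves many classes. For example, take $h=n^{-1/(p+2)}$. Given any compact set of pairs $(s,\theta)$ on which
$$\beta<\frac12-\frac{2-\theta}{p+2},$$
a single large $J$ and small $\mu$ satisfy the conditions of Theorem 1 throughout. For $\theta=1$ this range includes $1<s\le p/2$. Over such sets, adaptation to unknown smoothness and tails costs only a constant factor.

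When $\beta\ge1/2$ we showed that $E\|\hat\Psi_c-\Psi\|_f^2\to0$. The sample covariance of the summands in (1) therefore consistently estimates that of $\Psi(X)$, and supplies standard errors for $\hat I$.

### 5.2 Estimating the Projection

For $1\le r<p$, let $\Pi(f)$ be the orthogonal projection onto the span of the $r$ leading eigenvectors of $I(f)\Sigma$. Let $\hat\Pi$ be computed in the same way from $\hat I$ and the sample covariance $\hat\Sigma$, and let it be any projection when this is not well defined.

**Corollary.** *Consider the densities in $\mathcal F$ for which $E|X|^4\le L$ and the $r$-th eigenvalue of $I(f)\Sigma$ exceeds the next by at least $\Gamma>0$. Under the conditions of Theorem 1, uniformly over this class,*
$$\big(E|\hat\Pi-\Pi(f)|^2\big)^{1/2}\le C\big\{(n\log n)^{-\beta}+n^{-1/2}\big\}.$$
*If $\beta\ge1/2$, then $\hat\Pi$ is asymptotically normal and efficient. If $\theta=1$ and $L$ is large enough, no estimator has a faster rate.*

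*Proof.* The Cramér–Rao inequality gives $\Sigma\succeq I(f)^{-1}$. The pairs $(I(f),\Sigma)$ therefore lie in a compact set, near which $\Pi$ is a smooth function of the pair. Thus $|\hat\Pi-\Pi|\le C(|\hat I-I(f)|+|\hat\Sigma-\Sigma|)$, which gives the rate. Efficiency follows from the delta method.

For the lower bound take $f_0$ to be a product of unit variance marginals. Let each of the first $r$ consist of two narrow bumps shaped like $\phi_0$, and each of the others of one bump. If the bumps are narrow enough, the gap exceeds $2\Gamma$. Rotating $f_0$ by an angle $n^{-1/2}$ in coordinates $r$ and $r+1$ gives the term $n^{-1/2}$.

For the other term use the construction of Section 4, with $\mathbf v$ bisecting those two axes. When $\theta=1$ the clusters fit in a fixed ball, so the fourth moment stays bounded and $\Sigma$ changes by only $O(\delta^{2s})$. The derivative of $\Pi$ with respect to the DIM in the direction $\mathbf{vv}'$ is non-zero. By (18), the two priors separate $\Pi(f)$ by order $\epsilon^\beta$, and the same testing argument applies. $\square$

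## 6 Discussion and Conclusions

We have found the minimax rate for the DIM, including its logarithmic factor, and shown that nearest neighbour distances attain it. For supports of bounded volume, efficient estimation over the class is possible exactly when $s\ge2+p/2$. In one dimension this threshold is $5/2$, compared with the value $9/4$ of Birgé and Massart (1995) for densities bounded away from zero. For $\theta\le1/2$, no amount of smoothness gives the root-$n$ rate uniformly. Both effects are caused by small clusters in sparse regions, which are among the structures that high information projections are meant to reveal.

The results have three limitations. The dimension is fixed and the constants depend on it. For $s>2$ we do not know whether C2 can be dropped without changing the rate. Finally, the weights may be large and we have not studied the numerical evaluation of the convolution, so we make no claim about performance at moderate sample sizes.

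## Some Additional Proofs and Derivations

### Proof of Lemma 1

Put $R=2J+4$ and $l=\lfloor m/R\rfloor$, and let $\mathrm{Ch}_l$ be the Chebyshev polynomial of degree $l$. The polynomial
$$\Phi(v)=\frac{1-\mathrm{Ch}_l(1-2v)}{2l^2v}$$
has degree $l-1$, and $\Phi(\sin^2\alpha)=\sin^2(l\alpha)/(l^2\sin^2\alpha)$. Also $v\Phi'=-\Phi+\mathrm{Ch}_l'(1-2v)/l^2$. Hence
$$0\le\Phi\le\min\{1,(l^2v)^{-1}\},\quad|v\Phi'|\le2\qquad(0\le v\le1),$$
$$|\Phi|\le(4v)^l/(l^2v),\quad|v\Phi'|\le2(4v)^l\qquad(v>1).$$

Define $K_0(t)=(1-t)^{n-m}\Phi(v)^R$ on $[0,1]$, where $v=nt/(4m)$. We have $l^2v\asymp Nt$. For $v>1$, we have $(1-t)^{n-m-1}\le e^{-2mv}\le(4v)^{-m}$. It follows that
$$0\le K_0(t)\le C(1+Nt)^{-R},\qquad|tK_0'(t)|\le C(1+Nt)^{1-R}.$$

We take $K(t)=NK_0(t)q(Nt)$, where $q$ is a polynomial of degree at most $J$. The moment conditions form a linear system for the coefficients of $q$, with matrix
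$$\int_0^NK_0(y/N)\,y^{i+j/p}\,dy,\qquad0\le i,j\le J.$$
By dominated convergence, this tends to the corresponding matrix for the weight $\{\sin(\sqrt y/2R)/(\sqrt y/2R)\}^{2R}$ on $(0,\infty)$. The limit is non-singular. Indeed, for any non-zero $q$ there is a non-zero polynomial in $y^{1/p}$, of degree at most $J$, with the same sign changes on $(0,\infty)$, and this cannot be orthogonal to $q$. So for large $n$ the system has a solution with bounded coefficients, and the stated bounds on $K$ and $K'$ follow.

It remains to find the weights. We can write $K(t)=N(1-t)^{n-m}\sum_{i<m}a_i(nt/m)^i$, where the $a_i$ are the coefficients of $\Phi(y/4)^Rq(m^2y)$. The absolute coefficients of $\mathrm{Ch}_l(1-y/2)$ sum to $\mathrm{Ch}_l(3/2)\le3^l$, so $\sum_i|a_i|\le Cm^{2J}3^m$. By the binomial theorem,
$$t^i(1-t)^{n-m}=\sum_{j=0}^{m-1-i}\binom{m-1-i}j\frac{b_{i+j+1}(t)}{n\binom{n-1}{i+j}},$$
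and $\binom{n-1}{i+j}\ge(n/2m)^i$. This expresses $K$ as $\sum_{k\le m}w_kb_k$ with
$$\sum_k|w_k|\le m2^m\sum_i|a_i|\le Ce^{2m}.\qquad\square$$

### Proof of Lemma 2

We first prove a maximal inequality of a kind going back to Calderón (1972). Let $\alpha>0$ and $\psi\in H^\alpha$, and let $P_x$ be the Taylor polynomial of $\psi$ at $x$ of degree $\lceil\alpha\rceil-1$. Then
$$\int\sup_{r>0}r^{-2\alpha}\operatorname{av}_{B_r(x)}|\psi-P_x|^2\,dx\le C\|\psi\|_{H^\alpha}^2.\tag{19}$$

To see this, put $R(x,y)=\psi(x+y)-P_x(x+y)$. The supremum is at most $C\int R(x,y)^2|y|^{-p-2\alpha}dy$. As a function of $x$, $R$ is obtained from $\psi$ by a Fourier multiplier bounded by $C\min(t^{\lceil\alpha\rceil},t^{\lceil\alpha\rceil-1})$, where $t$ is $|y|$ times the modulus of the frequency. If $\alpha$ is not an integer, Plancherel's theorem gives (19).

If $\alpha$ is an integer, first subtract $(y'\nabla)^\alpha\psi_{|y|}(x)/\alpha!$ from $R$, where $\psi_r$ is $\psi$ smoothed by a Gaussian of scale $r$. The multiplier is then bounded by $C\min(t^{\alpha+1},t^{\alpha-1})$, and the same argument applies. The subtracted term is at most $C|y|^\alpha\mathcal M|\nabla^\alpha\psi|(x)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Since $\mathcal M$ is bounded on $L^2$, (19) follows.

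Apply (19) to $g$ with $\alpha=s$, and to $\nabla g$ with $\alpha=s-1$. Writing $P$ for the Taylor polynomial of $g$ at $x$, we obtain a function $S$ with $\int S^2\le C$ and
$$\operatorname{av}_{B_r(x)}\big(|g-P|^2+r^2|\nabla g-\nabla P|^2\big)\le S(x)^2r^{2s}\qquad(r>0).\tag{20}$$

If $s\le2$, then $P$ is affine. Since $g\ge0$, its negative part is at most $|g-P|$, so (20) gives $r|\nabla g(x)|\le C\{g(x)+S(x)r^s\}$ for every $r$. Optimising over $r$ gives $f|\rho|^{2s}\le CS^2$, which is the last assertion of the lemma.

For general $s$ put $\varphi=g^{1/s}$. By C2, and approximation by $(g+\varepsilon)^{1/s}$, it has weak gradient $\varphi\rho/(2s)$, which is bounded in $L^{2s}$. On $\{f>0\}$ define
$$M_0=1+\big(S^{1/s}+\mathcal M|\nabla\varphi|\big)/\varphi.$$
The maximal theorem gives $\int fM_0^{2s}\le C$.

Let $B=B_{1/M_0}(x)$. For almost every $x$,
$$\operatorname{av}_B|\varphi-\varphi(x)|\le M_0^{-1}\mathcal M|\nabla\varphi|(x)\le\varphi(x),\qquad\operatorname{av}_B|g-P|^2\le g(x)^2.$$
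By Markov's inequality, $|P|\le(5^s+2)g(x)$ on at least half of $B$. The Remez inequality (Brudnyi and Ganzburg, 1973) says that a polynomial bounded on half of a ball is bounded on all of it, up to a factor depending only on the degree and dimension. By equivalence of norms on polynomials,
$$|\nabla^jP|\le Cg(x)M_0^j\quad\text{on }B,\qquad j\ge0.$$

Set $M=C_1M_0$, with $C_1$ a large constant. Then $g(x)/\sqrt2\le P\le\sqrt2\,g(x)$ on $B_{2/M}(x)$, and part 1 follows.

For part 2, put $e=g-P$, so that
$$f-T=2Pe+e^2,\qquad\nabla f-\nabla T=2(P\nabla e+e\nabla P+e\nabla e).$$
By Cauchy–Schwarz, (20) and $S\le gM_0^s$, the average in part 2 is at most $Cf(x)(M_0r)^s$. This suffices when $C_1$ is large.

Part 3 is trivial for $r\ge1/M$. For smaller $r$, we have $|g-P|\ge g(x)/5$ wherever $f<f(x)/4$. By (20), this occurs on a proportion at most $25(M_0r)^{2s}\le(Mr)^{2s}$ of the ball. $\square$

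## References

Berrett, T. B. and Samworth, R. J. (2023). Efficient functional estimation and the super-oracle phenomenon. *Ann. Statist.* 51.

Berrett, T. B., Samworth, R. J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *Ann. Statist.* 47.

Bhattacharya, P. K. (1967). Estimation of a probability density function and its derivatives. *Sankhyā A* 29.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.

Calderón, A. P. (1972). Estimates for singular integral operators in terms of maximal functions. *Studia Math.* 44.

Cao, W., Dytso, A., Fauß, M., Poor, H. V. and Feng, G. (2020). Nonparametric estimation of the Fisher information and its applications. arXiv:2005.03622.

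Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48.

Hofmeyr, D. (2026). Efficient estimation of high information projections using nearest neighbours. arXiv:2608.25887.

Huber, P. J. (1985). Projection pursuit. *Ann. Statist.* 13.

Hui, G. and Lindsay, B. G. (2010). Projection pursuit via white noise matrices. *Sankhyā B* 72.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6.

Jiao, J., Gao, W. and Han, Y. (2018). The nearest neighbor information estimator is adaptively near minimax rate-optimal. *NeurIPS*.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61.

Kozachenko, L. F. and Leonenko, N. N. (1987). Sample estimate of the entropy of a random vector. *Probl. Inform. Transm.* 23.

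Laurent, B. (1997). Estimation of integral functionals of a density and its derivatives. *Bernoulli* 3.

Lewis, R. M., Feng, O. Y., Reeve, H. W. J., Xu, M. and Samworth, R. J. (2025). Learning the score under shape constraints. arXiv:2512.14624.

Lindsay, B. G. and Yao, W. (2012). Fisher information matrix: a tool for dimension reduction, projection pursuit, independent component analysis, and more. *Canad. J. Statist.* 40.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wibisono, A., Wu, Y. and Yang, K. Y. (2024). Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

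Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
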